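\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{A short proof of the oracle property for high-dimensional linear differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Lian's oracle property for the two-step estimator of a sparse, possibly misspecified, linear differential equation with a diverging number of variables. One lemma on the smoothing of a single curve replaces the theory of quadratic regression functionals. One identity then shows that the SCAD objective has a unique local minimizer near the truth, namely the oracle estimator. Normal errors are not needed. The original proof of asymptotic normality uses a lower bound on the asymptotic covariance that is missing from its list of conditions. We use a weaker bound, and show by an example that the normal limit can fail if no such bound is assumed.
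\end{abstract}

\section{Introduction}
A trajectory $m=(m_1,\ldots,m_p)^T$ of a system of ordinary differential equations (ODE's)
\[
m'=F(m,\theta),\qquad m(0)=m_0,
\]
is usually recorded at finitely many times and with error. The parameter can be fitted by solving the system repeatedly. A cheaper method, due to Varah \cite{varah}, smooths the data and then matches the two sides of the equation. In fixed dimension its $\sqrt n$ rate was studied by \cite{brunel} for splines and by \cite{gk} for kernel smoothers.

For large $p$, Lian \cite{lian} approximated the system by $m'=Am$ with $A$ sparse, and combined local cubic smoothing with the SCAD penalty of \cite{fanli}. The main theorem of that paper, Theorem 2.3, is the oracle property: the zero coefficients are found, and the others are asymptotically normal just as if the zeros had been known. Later, \cite{lu} applied sparse linear ODE's to gene networks, and \cite{csw} proved selection consistency for a different, integrated criterion. We know of no proof of Lian's theorem other than the original one.

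That proof writes the integrals in the objective function as quadratic forms in the data. It needs five trace asymptotics, followed by expansions of biases, variances and covariances, for which it refers to the calculations of \cite{hf} and their analogues. Following \cite{fanpeng}, it then locates a local minimizer, and shows in a separate step that this minimizer is sparse.

Here we avoid all of these calculations. With bandwidth $h$, the error of a smoothed curve and the fluctuation of the local design matrix both have size $(nh)^{-1/2}$. A product of two such errors, even after the factor $1/h$ lost to a derivative, has size $1/(nh^2)$, and the bandwidth condition of \cite{lian} already makes this negligible. The Cauchy--Schwarz inequality therefore removes both the quadratic forms and the random denominators, leaving an average of independent variables. For the second step, the SCAD penalty near the truth is a constant plus an $L_1$ penalty on the zero coefficients, so the minimizer can be written down. Beyond elementary inequalities, we use only Lyapunov's central limit theorem and the uniform $n^{-1/2}$ rate of the empirical distribution function.

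Several ingredients are borrowed. Linearizing the criterion and moving the derivative onto the weight function is the method of \cite{brunel,gk}. Bounding a quadratic remainder by a product of norms is standard in semiparametric theory \cite{newey}. Equivalent kernels are described in \cite{fg}, and related linear representations of local polynomials are given in \cite{klx}. Checking directly that the oracle estimator is a local minimizer is the approach of \cite{kco}; see also \cite{fxz}.

Section 2 defines the estimator and states the results. Section 3 examines the condition on the covariance, and section 4 contains closing remarks. The theorems are proved in section 5.

\section{The two-step estimator and its asymptotic properties}
\subsection{Two-step estimation}
The data are
\[
Y_{ij}=m_j(X_i)+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,p,
\]
with $X_i$ independent and uniform on $(0,1)$. The dimension, the curves and the tuning parameters may depend on $n$, and we mostly suppress this index. The rows of $A$ are fitted separately, so we consider the first one. For a fixed weight function $w$, the target is
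\[
\beta_0=\arg\min_\beta\int_0^1(m_1'-\beta^Tm)^2w .
\]
The minimum need not be zero. Let $\cA=\{j:\beta_{0j}\ne0\}$ and $k=|\cA|\ge1$.

Put $z(u)=(1,u,u^2,u^3)^T$ and $u_i=(X_i-x)/h$. Let $\hat\alpha(x)=(\hat\alpha_0,\ldots,\hat\alpha_3)^T$ minimize
\[
\sum_{i=1}^n\{Y_{ij}-\alpha^Tz(u_i)\}^2K(u_i).
\]
The local cubic estimates are $\hat m_j^{(\nu)}(x)=h^{-\nu}\hat\alpha_\nu(x)$ for $\nu=0,1$, also written $\hat m_j$ and $\hat m_j'$. In general $\hat m_j'$ is not the derivative of $\hat m_j$. The second step uses the objective function
\[
S(\beta)=\int_0^1(\hat m_1'-\beta^T\hat m)^2w+\sum_{j=1}^pp_\lambda(|\beta_j|).
\]
All we need about the SCAD penalty, with its fixed parameter $a>2$, is that
\begin{equation}\label{eq:scad}
p_\lambda(t)=\lambda t\ \text{ on }[0,\lambda],\qquad p_\lambda\text{ is constant on }[a\lambda,\infty).
\end{equation}

Let $b=\int m_1'm\,w$, $Q=\int mm^Tw$ and $M=[b,Q]$, so that $Q\beta_0=b$. Hats denote the plug-in versions. A subscript $\cA$ restricts a vector or a square matrix to the indices in $\cA$, and $M_\cA=[b_\cA,Q_\cA]$. The \emph{oracle estimator} $\tilde\beta$ is zero outside $\cA$ and has $\tilde\beta_\cA=\hat Q_\cA^{-1}\hat b_\cA$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

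\subsection{Asymptotic properties}
The conditions are lettered as in \cite{lian}.
\begin{enumerate}
\item[(A)] $K$ is a continuous symmetric density that vanishes outside $[-1,1]$.
\item[(B)] The $m_j$ are bounded in $C^3[0,1]$, uniformly in $j$ and $n$.
\item[(C)] $w\in C^2[0,1]$ is nonnegative, and $w$ and $w'$ vanish at $0$ and $1$.
\item[(D)] The $\epsilon_{ij}$ are independent of each other and of the $X_i$. They have a fixed common law with mean zero, variance $\sigma^2>0$ and finite fourth moment.
\item[(E)] $\sqrt n\,p\,\eta\to0$, where $\eta=h^3+1/(nh^2)$.
\item[(F)] The eigenvalues of $Q$ lie in $[\rho_1,\rho_2]$, where $\rho_1>0$ and $\rho_2$ may depend on $n$.
\item[(G)] $\lambda\to0$ and $(1+\rho_2)p^2/(\sqrt n\rho_1\lambda)\to0$.
\item[(H)] $\max_j|\beta_{0j}|=O(1)$.
\item[(I)] $\min_{j\in\cA}|\beta_{0j}|/\lambda\to\infty$.
\end{enumerate}
The uniformity in (B) and the smoothness in (C) are implicit in \cite{lian}, and (D) includes the normal errors assumed there. Condition (E) implies $nh^6\to0$ and $nh^4\to\infty$. In \cite{lian} these two limits are also listed, but are interchanged by a misprint.

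The linear part of $\hat M-M$ will be the matrix $V=[V^b,V^Q]$ with entries
\begin{equation}\label{eq:V}
\begin{split}
V^b_j&=\frac1n\sum_{i=1}^n\{(m_1'w)(X_i)\epsilon_{ij}-(m_jw)'(X_i)\epsilon_{i1}\},\\
V^Q_{jl}&=\frac1n\sum_{i=1}^n\{(m_lw)(X_i)\epsilon_{ij}+(m_jw)(X_i)\epsilon_{il}\}.
\end{split}
\end{equation}
Let $\vech V$ list the $V_j^b$ and the $V^Q_{jl}$ with $j\le l$, and let $G_n=\Cov(\vech V)$. The first theorem identifies $G_n$ as the asymptotic covariance of $\vech\hat M$. Throughout, $\gamma_n$ is an arbitrary nonrandom unit vector of the appropriate dimension.

\begin{thm}\label{th:lin}
(Linearization of the integral functionals) Under (A)--(E),
\[
\|V\|=O_p(p/\sqrt n),\qquad \|\hat M-M-V\|=O_p(p\eta)=o_p(n^{-1/2}).
\]
The same bounds hold for the blocks indexed by $\cA$, with $k$ in place of $p$. If also $p\eta=o(\lambda_{\min}(G_n)^{1/2})$, then $\gamma_n^TG_n^{-1/2}\vech(\hat M-M)\dto N(0,1)$.
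\end{thm}

Put $\bar\beta=(1,-\beta_{0\cA}^T)^T$ and $B=\|\bar\beta\|$. By (H), $B=O(\sqrt k)$.

\begin{thm}\label{th:local}
(Local consistency and uniqueness) Under (A)--(I),
\[
\|\tilde\beta-\beta_0\|=O_p\Big(\frac{Bk}{\sqrt n\rho_1}\Big)=O_p\Big(\frac{p^2}{\sqrt n\rho_1}\Big).
\]
With probability tending to one, $S$ has exactly one local minimizer in the ball $\|\beta-\beta_0\|<\lambda$, and this minimizer is $\tilde\beta$.
\end{thm}

Thus the local minimizer to which the oracle theorem refers exists under the hypotheses of that theorem. (The existence statement in \cite{lian} omits (I); we neither use nor claim that version.) Now define
\[
Z=V_\cA\bar\beta,\qquad \Sigma_n=\Cov(Z),\qquad P_n=Q_\cA^{-1}\Sigma_nQ_\cA^{-1}.
\]
If $\Phi_k$ is the binary matrix with $\operatorname{vec}V_\cA=\Phi_k\vech V_\cA$, then
\[
P_n=[\bar\beta^T\otimes Q_\cA^{-1}]\,\Phi_k\Cov(\vech V_\cA)\Phi_k^T\,[\bar\beta^T\otimes Q_\cA^{-1}]^T .
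\]
This is the matrix $P_n$ of \cite{lian}, with its factors restricted to $\cA$ as their dimensions require. Finally, let
\[
\tau=k\eta+\frac{k^2}{n\rho_1}.
\]
By (E) and (G), $\tau=o(n^{-1/2})$.

\begin{thm}\label{th:oracle}
(Oracle property) Assume (A)--(I), and let $\hat\beta$ be any local minimizer of $S$ with $\|\hat\beta-\beta_0\|=O_p(p^2/(\sqrt n\rho_1))$.
\begin{itemize}
\item[(i)] With probability tending to one, $\hat\beta=\tilde\beta$, and hence $\hat\beta_j=0$ for all $j\notin\cA$.
\item[(ii)] $\|Q_\cA(\hat\beta_\cA-\beta_{0\cA})-Z\|=O_p(B\tau)$. Moreover,
\begin{equation}\label{eq:clt}
\gamma_n^TP_n^{-1/2}(\hat\beta_\cA-\beta_{0\cA})\dto N(0,1),
\end{equation}
provided the covariance is nondegenerate in the sense that
\begin{equation}\label{eq:nd}
B\tau=o\big(\lambda_{\min}(\Sigma_n)^{1/2}\big).
\end{equation}
\end{itemize}
\end{thm}

No nondegeneracy condition is listed in \cite{lian}. However, the proof of Theorem 2.1 there, from which \eqref{eq:clt} is deduced, takes the operator norm of $G_n^{-1/2}$ to be of order $\sqrt n$. We show next that this bound implies \eqref{eq:nd}, and that (A)--(I) alone do not imply \eqref{eq:clt}.

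\section{Examples}
Nothing in this section is needed for the proofs of the three theorems.

\subsection{Nondegenerate cases}
Let $v\in\mathbb R^\cA$ be a unit vector. As a linear function of $\vech V$, the variable $v^TZ$ has a coefficient vector of squared length at least
\[
1+\tfrac14\|v\beta_{0\cA}^T+\beta_{0\cA}v^T\|^2\ge1+\tfrac12\|\beta_0\|^2\ge\tfrac12B^2 .
\]
Hence $\lambda_{\min}(\Sigma_n)\ge B^2\lambda_{\min}(G_n)/2$. Since $\tau=o(n^{-1/2})$, the bound $\lambda_{\min}(G_n)\ge c/n$ used in \cite{lian} implies \eqref{eq:nd}.

The condition can also be checked directly. Put $f=v^Tm_\cA$ and $r=m_1'-\beta_0^Tm$. By \eqref{eq:V}, $v^TZ=n^{-1}\sum_{i,j}g_j(X_i)\epsilon_{ij}$, where $g_j=(v_jr-\beta_{0j}f)w$ for $j\in\cA\setminus\{1\}$. Since $\int rfw=0$, these functions satisfy $\int g_jf=-\beta_{0j}v^TQ_\cA v$. As $\int f^2=O(k)$, the Cauchy--Schwarz inequality gives
\[
n\lambda_{\min}(\Sigma_n)\ge\frac ck\,\lambda_{\min}(Q_\cA)^2\sum_{j\ne1}\beta_{0j}^2 .
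\]
In particular, \eqref{eq:nd} is automatic, even as $p\to\infty$, if $\cA\ne\{1\}$ and $\cA$, $m_1$ and $m_\cA$ do not change with $n$.

\subsection{A degenerate case}
Take a smooth $w$ that is positive on $(0,1)$, vanishes with its first two derivatives at the endpoints, and equals $e^{-2x}$ on $[1/3,2/3]$. Take a smooth $\psi\not\equiv0$ supported in $[1/3,2/3]$, and normal errors. Set
\[
m_1=\delta\psi+e^x/n,\quad m_2=e^x,\quad \delta=n^{-2/9},\quad h=n^{-1/5},\quad\lambda=1/\log n .
\]
These curves solve an autonomous system, because $x=\log m_2$. The function $m_1'-m_1=\delta(\psi'-\psi)$ is orthogonal in $L^2(w)$ to both of them, since
\[
\int(\psi'-\psi)\psi w=\frac12\int(\psi^2e^{-2x})'=0,\qquad
\int(\psi'-\psi)e^xw=\int(\psi e^{-x})'=0 .
\]
Thus $\beta_0=(1,0)^T$. We may take $\rho_1\asymp\delta^2$ and $\rho_2\asymp1$, so (A)--(I) hold. By \eqref{eq:V},
\begin{equation}\label{eq:Zex}
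Z=-\frac1n\sum_i\{m_1(w'+2w)\}(X_i)\epsilon_{i1},\qquad m_1(w'+2w)=\frac{e^x(w'+2w)}n .
\end{equation}
So $P_n$ is positive but very small. The fixed curve $m_1=\psi$ would even give $P_n=0$.

\begin{prop}\label{prop:ex}
In this example $P(\hat\beta_1<\beta_{01})\to1$. Hence \eqref{eq:clt} fails, and it still fails if $P_n$ is replaced by any other positive normalization.
\end{prop}

The same example works with $p\to\infty$ sufficiently slowly. One appends linearly independent curves that are supported in $(0,1/3)$ and bounded in $C^3$.

\section{Conclusions}
The oracle property of the two-step estimator follows from a linear expansion for a single smoothed curve and from the local form of the penalty. The argument gives the asymptotic covariance explicitly, needs only four moments of the errors, and covers every penalty satisfying \eqref{eq:scad}.

Two limitations of the original result remain. Condition (E) allows at most $p=o(n^{1/10})$, and the conclusions concern the local minimizer near $\beta_0$, which need not be global.

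\section{Proofs}
We take $n$ large. Constants do not depend on $n$, $x$ or the coordinate indices. By (E), $h^3\le(nh)^{-1/2}$, and by the inequality of arithmetic and geometric means, $\sqrt{h/n}\le\eta$. For the events $\Omega_n$ of the next lemma, $\xi=O_{L^q}(t)$ means $E(\|\xi\|^q1_{\Omega_n})\le Ct^q$. A product of two $O_{L^4}$ terms is bounded in $L^2$ by the Cauchy--Schwarz inequality, and such bounds may be integrated over $x$ by Minkowski's inequality.

\begin{lemma}\label{lem:curve}
Under (A)--(E), there are events $\Omega_n$ with $P(\Omega_n)\to1$ such that the following hold for $\nu=0,1$ and all $j$.
\begin{itemize}
\item[(a)] For $x\in[0,1]$, $\hat m_j^{(\nu)}(x)-m_j^{(\nu)}(x)=O_{L^4}(h^{-\nu}(nh)^{-1/2})$.
\item[(b)] If $\phi$ is bounded in $C^2[0,1]$ and $\phi,\phi'$ vanish at $0$ and $1$, then
\[
\int_0^1\phi\,(\hat m_j^{(\nu)}-m_j^{(\nu)})=\frac{(-1)^\nu}n\sum_{i=1}^n\phi^{(\nu)}(X_i)\epsilon_{ij}+O_{L^2}(\eta).
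\]
\end{itemize}
\end{lemma}

\begin{proof}
Extend $\phi$ and $m_j'''$ by zero outside $[0,1]$, and put
\[
R(x,u)=\frac{(hu)^3}2\int_0^1(1-s)^2\{m_j'''(x+shu)-m_j'''(x)\}\,ds .
\]
For $|u|\le1$ this is $O(h^3)$. When $x$ and $x+hu$ lie in $[0,1]$, it is the remainder in the cubic Taylor expansion of $m_j(x+hu)$ about $x$. Let $\theta(x)$ have coordinates $\theta_d=\hat\alpha_d(x)-h^dm_j^{(d)}(x)/d!$ for $0\le d\le3$. The normal equations read $D_n\theta=T$, where
\[
D_n=\frac1{nh}\sum_iK(u_i)z(u_i)z(u_i)^T,\qquad
T=\frac1{nh}\sum_iK(u_i)z(u_i)\{\epsilon_{ij}+R(x,u_i)\}.
\]

(a) By (A), there are four disjoint closed intervals $I_1,\ldots,I_4\subset[0,1]$ of a common length $\ell>0$ such that $K\ge c>0$ on each $\pm I_r$. Let $\Omega_n$ be the event that every subinterval of $[0,1]$ of length $\ell h$ contains at least $n\ell h/2$ of the $X_i$. The empirical distribution function has uniform error $O_p(n^{-1/2})=o_p(h)$, so $P(\Omega_n)\to1$. For each $x\in[0,1]$, one choice of sign puts all four intervals $x\pm hI_r$ inside $[0,1]$. On $\Omega_n$, therefore,
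\[
v^TD_n(x)v\ge\frac{c\ell}2\sum_{r=1}^4\min_{u\in\pm I_r}\{v^Tz(u)\}^2 .
\]
The right side is continuous in $v$. It is positive on the unit sphere, because a nonzero cubic has at most three roots. Hence $\|D_n(x)^{-1}\|\le C$ on $\Omega_n$.

Each entry of $D_n$ or $T$ is an average of $n$ i.i.d.\ variables with second moment $O(h^{-1})$ and fourth moment $O(h^{-3})$. Its fourth central moment is thus $O((nh)^{-3}+(nh)^{-2})$. Since $ET=O(h^3)$, we get
\begin{equation}\label{eq:small}
D_n-ED_n,\quad T,\quad\theta=D_n^{-1}T\quad\text{are all }O_{L^4}((nh)^{-1/2}).
\end{equation}
This proves (a).

(b) The integral in question is $h^{-\nu}\int\phi\,\theta_\nu$. With the positive definite matrix $D=\int Kzz^T$, write
\begin{equation}\label{eq:split}
\theta=D^{-1}T+D^{-1}(D-D_n)\theta .
\end{equation}
On $[h,1-h]$ we have $ED_n=D$. On the two remaining intervals of length $h$, $ED_n$ is bounded and $\phi=O(h^2)$. By \eqref{eq:small}, the second term of \eqref{eq:split} therefore contributes
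\[
h^{-1}O_{L^2}\big((nh)^{-1}+h^3(nh)^{-1/2}\big)=O_{L^2}(\eta).
\]

For the first term, define the equivalent kernels $(K_0,\ldots,K_3)^T=D^{-1}zK$. By the definition of $D$, $\int K_\nu(u)u^d\,du=1\{d=\nu\}$ for $0\le d\le3$. After the substitution $x=X_i-hu$, the first term contributes $n^{-1}\sum_i\{\phi_h(X_i)\epsilon_{ij}+r_h(X_i)\}$, where
\begin{align*}
\phi_h(t)&=h^{-\nu}\int K_\nu(u)\phi(t-hu)\,du=(-1)^\nu\phi^{(\nu)}(t)+O(h),\\
r_h(t)&=h^{-\nu}\int K_\nu(u)\phi(t-hu)R(t-hu,u)\,du=O(h^2).
\end{align*}
Here we used $\phi(t-hu)=\phi(t)-hu\phi'(t)+O(h^2)$. By independence, this average equals the main term in (b) plus $Er_h(X_1)+O_{L^2}(h/\sqrt n)$.

It remains to bound the mean
\[
Er_h(X_1)=h^{-\nu}\int K_\nu(u)\int_{-hu}^{1-hu}\phi(x)R(x,u)\,dx\,du .
\]
Extending the inner integral to $\mathbb R$ changes it by $O(h^4)$. The extended integral is also $O(h^4)$, by the definition of $R$ and the identity
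\[
\int_{\mathbb R}\phi(x)\{m_j'''(x+y)-m_j'''(x)\}\,dx=\int_{\mathbb R}\{\phi(x-y)-\phi(x)\}m_j'''(x)\,dx=O(|y|).
\]
Hence $Er_h(X_1)=O(h^3)$, and (b) follows.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $L_n$ be a linear combination of entries of $V$ with variance one. If its coefficients are nonrandom and their absolute values sum to $o(n)$, then $L_n\dto N(0,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:V}, $L_n=\sum_ic_n(X_i)^T(\epsilon_{i1},\ldots,\epsilon_{ip})^T$, where $\sup_x\|c_n(x)\|\to0$ and $n\sigma^2E\|c_n(X_1)\|^2=1$. The summands are independent and centered. Their fourth moments add up to at most $CnE\|c_n(X_1)\|^4=O(\sup_x\|c_n(x)\|^2)\to0$, which is Lyapunov's condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lin}]
Every entry of $M$ has the form $\int fgw$, where $f$ is some $m_j$ and $g$ is $m_1'$ or some $m_l$. Its estimation error is
\[
\int gw\,(\hat f-f)+\int fw\,(\hat g-g)+\int(\hat f-f)(\hat g-g)\,w .
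\]
By Lemma \ref{lem:curve}(b), the first two integrals add up to the corresponding entry of $V$ plus $O_{L^2}(\eta)$. By Lemma \ref{lem:curve}(a), the third is $O_{L^2}(1/(nh^2))$. Each entry of $V$ has second moment $O(1/n)$. Summing second moments over the $p(p+1)$ entries, or over the $k(k+1)$ entries of the block, gives the stated bounds.

For the last assertion, the vector $G_n^{-1/2}\gamma_n$ has length $o(1/(p\eta))$. Its inner product with $\vech(\hat M-M-V)$ is thus $o_p(1)$. The absolute values of its coordinates sum to $o(1/\eta)=o(n)$, so Lemma \ref{lem:clt} applies to its inner product with $\vech V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
By Theorem \ref{th:lin} and (G), $\|\hat M-M\|=O_p(p/\sqrt n)=o_p(\rho_1)$. So with probability tending to one, the eigenvalues of $\hat Q$, and hence those of $\hat Q_\cA$, lie in $[\rho_1/2,2\rho_2]$. Put $\Delta=\tilde\beta_\cA-\beta_{0\cA}$ and $g=\hat b-\hat Q\tilde\beta$. Then $g_\cA=0$, and $Q\beta_0=b$ gives
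\begin{equation}\label{eq:normal}
\hat Q_\cA\Delta=(\hat M_\cA-M_\cA)\bar\beta,\qquad
g=(\hat M-M)(1,-\beta_0^T)^T-\hat Q(\tilde\beta-\beta_0).
\end{equation}
Using $B=O(\sqrt k)$ and (G), we obtain
\[
\|\Delta\|=O_p\Big(\frac{Bk}{\sqrt n\rho_1}\Big)=o_p(\lambda),\qquad
\|g\|=O_p\Big(\frac{\rho_2Bp}{\sqrt n\rho_1}\Big)=o_p(\lambda).
\]
We may thus suppose that $\|\Delta\|<\lambda$ and $\|g\|\le\lambda/2$.

By (I), every $\beta$ in the ball $\|\beta-\beta_0\|<\lambda$ has $|\beta_j|>a\lambda$ for $j\in\cA$ and $|\beta_j|<\lambda$ for $j\notin\cA$. By \eqref{eq:scad}, throughout this ball,
\[
S(\beta)-S(\tilde\beta)=(\beta-\tilde\beta)^T\hat Q(\beta-\tilde\beta)+\sum_{j\notin\cA}(\lambda|\beta_j|-2g_j\beta_j).
\]
Along any ray from $\tilde\beta$, the first term is strictly increasing and the second is linear with nonnegative slope. Hence $\tilde\beta$ is a local minimizer, and no other point of the ball is one.
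\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
By (G), $\|\hat\beta-\beta_0\|=o_p(\lambda)$, so (i) follows from Theorem \ref{th:local}. In (ii) we may therefore replace $\hat\beta_\cA-\beta_{0\cA}$ by $\Delta$. By \eqref{eq:normal},
\[
Q_\cA\Delta-Z=(\hat M_\cA-M_\cA-V_\cA)\bar\beta-(\hat Q_\cA-Q_\cA)\Delta .
\]
By the two preceding theorems, the right side has norm
\[
O_p(Bk\eta)+O_p\Big(\frac k{\sqrt n}\cdot\frac{Bk}{\sqrt n\rho_1}\Big)=O_p(B\tau).
\]
Now assume \eqref{eq:nd} and put $v=Q_\cA^{-1}P_n^{-1/2}\gamma_n$. Then $v^T\Sigma_nv=1$, so $\|v\|B\tau\to0$ and
\[
\gamma_n^TP_n^{-1/2}\Delta=v^TQ_\cA\Delta=v^TV_\cA\bar\beta+o_p(1).
\]
The leading term has variance one. The absolute values of its coefficients sum to at most $(k+1)\|v\|B=o(k/\tau)$, which is $o(n)$ because $\tau\ge k\eta\ge k/n$. Lemma \ref{lem:clt} gives \eqref{eq:clt}.
\end{proof}

The oracle property is now proved. It remains to verify the example of section 3.2.

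\begin{proof}[Proof of Proposition \ref{prop:ex}]
By Theorem \ref{th:oracle}(i), with probability tending to one $\hat\beta_1-1$ has the sign of $\hat b_1-\hat Q_{11}$. In the notation of the proof of Lemma \ref{lem:curve}, with $j=1$,
\[
\hat b_1-\hat Q_{11}=\int\{m_1\theta_1/h+(m_1'-2m_1)\theta_0\}w+\int\theta_0(\theta_1/h-\theta_0)w .
\]
The curve $m_1$ is $O(\delta)$ in $C^3$. By Lemma \ref{lem:curve}(b) and \eqref{eq:Zex}, the first integral is therefore $Z+O_p(\delta\eta)=o_p(1/(nh))$.

Put $N_\nu(x)=(nh)^{-1}\sum_iK_\nu(u_i)\epsilon_{i1}$. Since $R=O(\delta h^3)=O(1/(nh))$, \eqref{eq:small} and \eqref{eq:split} give $\theta_\nu=N_\nu+O_{L^2}(1/(nh))$ on $[h,1-h]$. Outside this interval $w$ has integral $O(h^3)$. So the second integral differs from
\[
W=\int N_0(N_1/h-N_0)w
\]
by $O_p(h^{-1}(nh)^{-3/2}+h/n)=o_p(1/(nh))$.

By the symmetry of $K$, the kernel $K_0$ is even and $K_1$ is odd. On $[h,1-h]$ we thus have $EN_0N_1=0$ and $EN_0^2=\sigma^2\int K_0^2/(nh)$. Hence
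\[
nh\,EW\to-\sigma^2\int K_0^2\int w<0 .
\]
To bound the variance, extend $w$ by zero and write $nhW=n^{-1}\sum_{i,l}H(X_i,X_l)\epsilon_{i1}\epsilon_{l1}$ with $H$ symmetric. The reflection $x\mapsto s+t-x$ shows that
\[
H(s,t)=\frac1h\int_{\mathbb R}K_0\Big(\frac{s-x}h\Big)\Big\{K_1\Big(\frac{t-x}h\Big)\frac{w(x)-w(s+t-x)}{2h}-K_0\Big(\frac{t-x}h\Big)w(x)\Big\}dx .
\]
Since $w$ is Lipschitz, $H$ is bounded, and it vanishes for $|s-t|>2h$. Terms belonging to different unordered pairs $\{i,l\}$ are uncorrelated, so $nhW$ has variance $O(1/n+h)\to0$. Therefore $nh(\hat b_1-\hat Q_{11})$ converges in probability to a negative constant.
\end{proof}

\end{document}
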